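# Detecting Weak Nonlinear Causality with Sparse Additive Models: The Sharp Exponent under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how weak a causal link can be and still be recovered in a high-dimensional sparse additive time series. Let the components have Hölder smoothness $d$, and let $\delta_n$ solve $n\delta^{1/d}H^2(\delta)=1$, where $H(\delta)$ is the Hellinger distance between the noise law and its shift by $\delta$. For every log-concave noise law, $d\ge1/\sqrt2$, and $p$ series with $\log p=n^{o(1)}$, the smallest $L_2$ signal that permits exact recovery is $\delta_n^{(4d+2)/(4d+1)}$, up to a factor $n^{o(1)}$. The upper bound is attained without knowing the noise law, and the lower bound holds even when the law is known. For uniform noise and Lipschitz components the threshold is $n^{-3/5}$. For arbitrary noise of finite variance and $d>1/2$, the same procedure recovers links of size $n^{-2d/(4d+1)+o(1)}$.

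## 1 Introduction

The Granger causal graph of a multivariate time series records which series help to predict which others. A tractable nonparametric description of this graph is the sparse additive model (SpAM)
$$X_i[t+1]=\sum_{j=1}^p f_{ij}(X_j[t])+\epsilon_i[t+1],$$
in which every parent set $\mathcal P_i=\{j:f_{ij}\not\equiv0\}$ is small.

Yang, Yu, Wang and Zhao (2018, Theorem 3.1) give an oracle property for this model. They assume bounded noise, bounded in-degree, mixing, smoothness $d>1/2$, and a constant lower bound on $\|f_{ij}\|_2$ for all parents. (The bound on spline coefficients displayed in their theorem is then automatic for large $n$.) They conclude that a penalized spline estimator equals least squares on the true parents with probability at least $1-1/p$, and has squared error $O_P(n^{-2d/(2d+1)})$.

This paper replaces the constant signal strength by one with the best possible exponent. For a log-concave noise law $\nu$, let $H_\nu(\lambda)$ be the Hellinger distance between $\nu$ and its shift by $\lambda$. Define $\delta_\nu(n)$ and $\kappa$ by
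$$n\,\delta_\nu(n)^{1/d}\,H_\nu^2(\delta_\nu(n))=1,\qquad \kappa=\frac{4d+2}{4d+1}.$$
We show that components can be estimated with error about $\delta_\nu(n)$, and that the graph can be recovered down to signals of size about $\delta_\nu(n)^\kappa$, but no further.

### 1.1 Motivations

**Why the signal strength?** Once the parents are known, any low-dimensional estimator can be applied to them. The scope of an oracle property is therefore set by the signal condition under which selection succeeds.

**Why the noise law?** Bounded noise often has a sharp edge, as does the uniform noise in the simulations of Yang et al. Observations near an edge are far more informative than least squares can exploit. In an additive model, however, the edge is blurred by the unavoidable error in estimating the other parents. The threshold comes from the balance of these two effects.

### 1.2 Related Works

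**Fitting SpAMs.** For independent data, selection consistency is studied by Ravikumar et al. (2009) and Huang, Horowitz and Wei (2010). Optimal estimation rates under Gaussian-type noise appear in Raskutti, Wainwright and Yu (2012) and Tan and Zhang (2019). Zhou and Raskutti (2018) and Han, Chen and Wu (2025) treat time series. These estimation rates do not go below the classical $n^{-2d/(2d+1)}$.

**Minimal signals.** In Gaussian white noise, selection thresholds are governed by the testing rate $n^{-2d/(4d+1)}$ of Ingster (1993). See Comminges and Dalalyan (2012), Butucea and Stepanova (2017) and, for detection, Kotekal and Gao (2023). Reiß and Wahl (2019) find testing rates for a single boundary curve, with no unknown second component.

**Irregular and unknown noise.** Faster estimation of one regression function under errors with an edge is known (Müller and Wefelmeyer, 2010; Jirak, Meister and Reiß, 2014). Adaptation to irregular noise in location and linear models is studied by Kao, Xu and Zhang (2024), Compton and Valiant (2025) and Compton and Schramm (2026). Learning a smoothed score from data goes back to Stone (1975); see also Gupta et al. (2022). We know of no earlier selection threshold for additive models with irregular noise, even for independent data.

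### 1.3 Our Contribution

First, we prove an oracle property at signal strength about $\delta_\nu(n)^\kappa$, with uniform estimation error about $\delta_\nu(n)$ (Theorem 3.2). The estimator does not use $\nu$, and neither stationarity nor mixing is required. Second, we prove a matching lower bound for each individual log-concave law (Theorem 3.3). Third, we show that for uniform noise the exponent changes if the function attached to the other parent is known (Proposition 5.1). The threshold is thus a feature of the additive model and cannot be read off from the problem with one component.

**Notations.** Norms and inner products of functions refer to $[0,1]$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, $\mathcal L(\cdot)$ for a law, and $\Phi$ for the standard normal distribution function. The space $\mathcal S_q$ consists of piecewise polynomials of degree $\lceil d\rceil-1$ on $q$ equal cells, and $\Pi_q$ is the orthogonal projection onto it. Constants $c,C$, the meaning of "large", and all $o(\cdot)$ terms in the proofs depend only on the parameters $s,d,K,\alpha$ below.

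## 2 Fitting SpAMs under an Unknown Noise Law

Fix a target $i$, drop this index, and put $Y[t]=X_i[t+1]$. Then
$$Y[t]=\sum_{j\in\mathcal P}f_j(X_j[t])+\epsilon[t+1],\qquad t=1,\dots,n.\tag{2.1}$$
Each series is examined on a fixed interval, its window, which we write as $[0,1]$. Let $X[t]$ and $\epsilon[t]$ be adapted to a filtration $(\mathcal F_t)$.

**Assumption 2.1.**

(A1) $|\mathcal P|\le s$. On $[0,1]$, each $f_j$ has integral zero and Hölder norm of order $d>1/2$ at most one. Outside $[0,1]$ the functions of the parents are arbitrary.

(A2) $\epsilon[t+1]$ is independent of $\mathcal F_t$, has an unknown law $\nu$, and $\mathbb E\epsilon^2\le K$. Its mean serves as the intercept.

(A3) For some known $\tau\ge1$, all $t>\tau$, all $|A|\le2s$ and all Borel $E\subset[0,1]^A$,
$$\mathbb P(X_A[t]\in E\mid\mathcal F_{t-\tau})\ge|E|/K.$$

The upper bounds use only (2.1), so dividing $Y$ by a constant accommodates any known Hölder radius. Taylor's theorem gives $\|f_j-\Pi_qf_j\|_2\le q^{-d}$ and $\|f_j-\Pi_qf_j\|_\infty\le C_dq^{-d}$.

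Yang et al. state only marginal density bounds. Some joint condition is indispensable, because two identical series can satisfy every marginal condition and cannot be told apart as parents. Condition (A3) is one-sided and covers two standard situations.

* *Independent innovations.* Suppose the noises are independent across series, the drifts are bounded by $D$, and the noise densities are bounded below on $[-D,1+D]$. Then (A3) holds with $\tau=1$, however slowly the chain mixes.
* *Mixing.* Suppose the subvectors $X_{A\cup\{i\}}$ are geometrically $\beta$-mixing, uniformly in $A$, and $X_A[t]$ has density at least $1/K$ on the cube. By maximal coupling, $X_A[t]$ agrees, except with probability $\beta(\tau)$, with a copy independent of that subvector's past up to $t-\tau$. The copies satisfy (A3). Our analysis treats each $A\supset\mathcal P$ separately, so it applies with $\tau\asymp\log(np)$ and an additional failure probability $(np)^{-2}$.

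We keep the times $1+\tau,1+2\tau,\dots$ and renumber them, so that (A3) holds with lag one. We split them into $N$ consecutive *batches* of length $m$, where
$$N=\lceil16(s+1)\log(np)\rceil,\qquad m=\lfloor(n-1)/(\tau N)\rfloor.$$
Throughout, $m$ is large. Fix $\alpha\in(0,1/4]$ and set
$$\theta=m^{-\alpha/(9d)},\quad k=\lceil27d/\alpha\rceil,\quad b=\lfloor m/\log^4m\rfloor,\quad\gamma=\log^2m/b.$$
Thus $\theta^k\le m^{-3}$. Let $Q$ be the power of two in $(\theta m/2,\theta m]$.

Each batch is cut into *blocks* of length $b$, each preceded by one unused time $t_0$. The *past* of the block is $\mathcal F_{t_0}$. It contains everything computed from earlier blocks.

A *level* is a number $r\in\{1,1/2,1/4,\dots\}$ such that
$$\zeta:=\theta r^{1+1/(2d)}\ge Q^{-d}.$$
Given a set $A$, a *pilot at level $r$* is a family $\hat f_j\in\mathcal S_Q$, $j\in A$, determined by the past, with $\int\hat f_j=0$ and $\|\hat f_j-f_j\|_\infty\le r$. A time is *usable* if $X_A[t]\in[0,1]^A$. At such times put $R_t=Y[t]-\sum_{j\in A}\hat f_j(X_j[t])$.

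Our upper bounds hold with either of the following values of $\delta$, which the procedure does not use:
$$\delta=m^{-d/(2d+1)}\ \ \text{(any $\nu$)},\qquad \delta=\max\{\delta_\nu(m),\,m^{-2d^2/(2d+1)}\}\ \ \text{(log-concave $\nu$)}.\tag{2.2}$$

### 2.1 Reduction to a Regression with Small Noise

We seek a transformation $\psi$ of the residuals that reduces the noise variance while keeping the conditional mean additive. Additivity must hold to very high accuracy, since interactions between true parents could otherwise be mistaken for a weak link.

Let $\Psi_r$ consist of the functions
$$\psi(x)=c_0+\sum_{l=1}^kc_l\,\Phi\Big(\frac{x-x_l}{\ell}\Big),\qquad\sum_{l=0}^k|c_l|\le Q\zeta,\quad \frac r\theta\le\ell\le m^3,\quad|x_l|\le m^3,\tag{2.3}$$
whose parameters are multiples of $m^{-d-3}$. There are at most $m^C$ of them. Let $\mathrm{Av}$ denote the average over the usable times of a block. We say that $\psi$ *passes* if there are usable times and, for $u=0,\dots,k-1$,
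$$|\mathrm{Av}\,\psi(R_t+ur)-ur|\le\zeta,\qquad\mathrm{Av}\,\psi^2(R_t+ur)\le2Q\zeta^2.$$

**Lemma 2.2 (Learning the transformation).** Let $A\supset\mathcal P$, $|A|\le2s$, and let a pilot at level $r$ be given. With probability at least $1-1/m$ given the past, both of the following hold.

(a) For every $\psi\in\Psi_r$ that passes, there is $|c_\psi|\le2sr$ such that
$$|\mathbb E\psi(\epsilon+y)-y-c_\psi|\le C\zeta,\qquad\mathbb E\psi^2(\epsilon+y)\le CQ\zeta^2\qquad(|y|\le2sr).\tag{2.4}$$

(b) If $r\ge\theta^{-6d}\delta$, some $\psi\in\Psi_r$ passes.

### 2.2 From Time Series Observations to Coefficient Estimates

Least squares weights depend on future covariates, which depend on the present noise. We therefore use predictable weights, following the decorrelation method of Deshpande et al. (2018).

Let $\varphi$ be a vector forming an orthonormal basis of $\{\sum_{j\in A}g_j(x_j):g_j\in\mathcal S_Q\}$ in $L_2([0,1]^A)$. Then $\|\varphi(x)\|_2^2\le CQ$. Put $\varphi_t=\varphi(X_A[t])$ at usable times and $\varphi_t=0$ otherwise. On a block indexed by $t=1,\dots,b$, define
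$$G_0=I,\qquad G_t=(I-\gamma\varphi_t\varphi_t^\top)G_{t-1},\qquad\hat\beta=\gamma\sum_{t=1}^bG_{t-1}^\top\varphi_t\,\psi(R_t).$$
Write $\hat\beta^\top\varphi$ as a constant plus components $\hat g_j$ with integral zero. The *raw estimate* is $\tilde f_j=\hat f_j+\hat g_j$.

**Lemma 2.3 (Error in a fixed direction).** In the setting of Lemma 2.2, let $\psi$ be determined by the past and satisfy (2.4). For every $j\in A$ and every $g\in\mathcal S_Q$ determined by the past,
$$\mathbb E[\langle g,\tilde f_j-f_j\rangle^2\mid\text{past}]\le\sigma_r^2\|g\|_2^2,\qquad\sigma_r^2:=r^{2+1/d}/\log^2m.$$

## 3 Main Results: Oracle Properties

Section 4 builds from these steps a selected set $\hat{\mathcal P}$ and, for each $A$, an estimator $\hat f^A$ that uses only the covariates in $A$.

**Definition 3.1.** Our estimator is $\hat f=\hat f^{\hat{\mathcal P}}$. The oracle estimator is $\hat f^o=\hat f^{\mathcal P}$.

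**Theorem 3.2.** Let Assumption 2.1 hold, let $n\ge C\tau\log(np)$, and let $\delta$ be as in (2.2). With probability at least $1-(np)^{-2}$,
$$\{j:\|f_j\|_2\ge m^\alpha\delta^\kappa\}\subset\hat{\mathcal P}\subset\mathcal P\qquad\text{and}\qquad\max_j\|\hat f_j^o-f_j\|_\infty\le m^\alpha\delta.$$
In particular, if
$$\min_{j\in\mathcal P}\|f_j\|_2\ge m^\alpha\delta^\kappa,\tag{3.1}$$
then $\mathbb P(\hat{\mathcal P}=\mathcal P,\ \hat f=\hat f^o)\ge1-(np)^{-2}$. If also $\tau=o(n^{(2d-1)/(2d+1)})$, a least squares refit on $\hat{\mathcal P}$ has squared $L_2$ error $O_P(n^{-2d/(2d+1)})$ for every $\nu$.

A union bound over targets recovers the whole graph with probability at least $1-1/(n^2p)$.

For the converse, let $\mathcal M_\nu$ be the following submodel. All series other than the target are independent and i.i.d. uniform on $[0,1]$. The target has noise law $\nu$ and at most two parents among them, whose functions satisfy (A1) and $\sum_j\|f_j\|_\infty\le1/K$. This submodel satisfies (A3) with $\tau=1$ once the density of $\nu$ is at least $1/K$ within distance $1/K$ of the target's window. Every fixed log-concave law admits such a window for some $K$.

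**Theorem 3.3.** Let $\nu$ be log-concave, with density and second moment at most $K$. Let $p\ge4$ and let $n$ be large. Then, even among procedures that know $\nu$,
$$\inf_{\tilde{\mathcal P}}\ \sup\Big\{\mathbb P(\tilde{\mathcal P}\ne\mathcal P):\ f\in\mathcal M_\nu,\ \min_{j\in\mathcal P}\|f_j\|_2\ge\frac{c\,\delta_\nu(n)^\kappa}{\log n}\Big\}\ge\frac12-o(1),$$
$$\inf_{\tilde f}\ \sup_{f\in\mathcal M_\nu}\ \max_j\mathbb E\|\tilde f_j-f_j\|_2^2\ge c\,\delta_\nu(n)^2.$$

**Corollary 3.4.** Fix a log-concave $\nu$, $s\ge2$ and $d\ge1/\sqrt2$. Let $p\ge4$ and $\tau\log p=n^{o(1)}$. For every $\alpha>0$, consistent recovery of $\mathcal P$ is possible at signal strength $n^{\alpha}\delta_\nu(n)^\kappa$ and impossible at $n^{-\alpha}\delta_\nu(n)^\kappa$.

*Proof.* By (7.1) below, $\delta_\nu(m)\ge cm^{-d/(d+1)}$. This is at least $cm^{-2d^2/(2d+1)}$ when $2d^2\ge1$. Monotonicity of $H_\nu$ gives $\delta_\nu(m)\le(n/m)^d\delta_\nu(n)$, and $n/m=n^{o(1)}$. Apply Theorem 3.2 with a smaller $\alpha$, and Theorem 3.3. ∎

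## 4 Computational Algorithm

### 4.1 Pathwise Refinement on One Batch

Given $A$ and a batch, start from $\hat f_j=0$ and run through the levels $r=1,1/2,\dots$. Each step uses new blocks.

1. On one block, look for a $\psi\in\Psi_r$ that passes. If there is none, leave the loop.
2. Compute raw estimates with this $\psi$ on $\lceil\log^2m\rceil$ blocks.
3. Let $q$ be the least power of two with $C_dq^{-d}\le r/8$. Take the median of each coefficient of $\Pi_q\tilde f_j$ in the cellwise orthonormal Legendre basis. Subtract the integral of the resulting function, and call the result $\hat f_j$.

After the loop, let $\hat r$ be the last completed level and $\psi$ its transformation. Put $\Delta=\hat r^{\kappa}$, and let $q'$ be the least power of two with $q'^{-d}\le\Delta$. Compute raw estimates on two more blocks, and *declare* $j$ if
$$T_j:=\langle\Pi_{q'}\tilde f_j^{(1)},\Pi_{q'}\tilde f_j^{(2)}\rangle>\Delta^2.$$
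If no level was completed, declare nothing. The procedure uses $O(\log^3m)$ blocks, which fit into the batch.

**Theorem 4.1.** Let $A\supset\mathcal P$ and $|A|\le2s$. With probability at least $3/4$ given the past of the batch, no index outside $\mathcal P$ is declared, every $j$ with $\|f_j\|_2\ge m^\alpha\delta^\kappa$ is declared, and $\max_{j\in A}\|\hat f_j-f_j\|_\infty\le m^\alpha\delta$.

### 4.2 Combining Batches and Candidate Sets

Run this procedure for all $|A|\le2s$ on all batches. Let $D(A)$ be the set of indices declared in more than half of the batches. Let $\hat f^A$ be the pointwise median of the outputs, with zero components outside $A$.

Call $S$ *acceptable* if $|S|\le s$ and $D(A)\subset S$ for every $A\supset S$ with $|A|\le2s$. Let $\hat{\mathcal P}$ be the intersection of the acceptable sets, or the empty set if there are none.

The method takes at most $(np)^C$ arithmetic operations and evaluations of $\Phi$. The exponent depends on $s,d,\alpha$, and we make no claim of practical efficiency.

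## 5 Examples

If $H_\nu^2(\lambda)\asymp\lambda^a$ near zero, then $\delta_\nu(n)\asymp n^{-d/(ad+1)}$. Under the conditions of Corollary 3.4 we obtain the following rates, up to factors $n^{o(1)}$.

| Log-concave noise | Squared estimation error | Minimal $\lVert f_j\rVert_2$ |
|---|---|---|
| Finite Fisher information | $n^{-\frac{2d}{2d+1}}$ | $n^{-\frac{2d}{4d+1}}$ |
| Beta$(a,a)$ or Gamma$(a)$, $1<a<2$ | $n^{-\frac{2d}{ad+1}}$ | $n^{-\frac{d(4d+2)}{(ad+1)(4d+1)}}$ |
| Uniform, exponential, truncated normal | $n^{-\frac{2d}{d+1}}$ | $n^{-\frac{d(4d+2)}{(d+1)(4d+1)}}$ |

The proof of Theorem 3.3 compares the parent sets $\{1,2\}$ and $\{1,3\}$. Knowing $f_1$ changes the exponent of that problem.

**Proposition 5.1.** In $\mathcal M_\nu$, let $\nu$ be uniform on $[-2,2]$ and $\mathcal P=\{1,J\}$ with $J\in\{2,3\}$. If $\nu$ and $f_1$ are known, then $J$ can be found with probability tending to one whenever $n^{2d/(2d+1)}\|f_J\|_2\to\infty$.

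Since $(d+1)(4d+1)>(2d+1)^2$, this signal is polynomially smaller than the last entry of the table. For $d=1$ the two sizes are $n^{-2/3}$ and $n^{-3/5}$.

## 6 Conclusions

We have found the exponent of the weakest recoverable link in a sparse additive time series, for every log-concave noise law. Three questions remain open. The bounds differ by an arbitrarily small power of $n$. They need not match when $\log p$ is a power of $n$. For $1/2<d<1/\sqrt2$ they match only if the first term of the maximum in (2.2) dominates, as it does under finite Fisher information.

## References

- Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. arXiv:1508.06660.
- Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. arXiv:1106.4293.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
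- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
- Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Gupta, S., Lee, J., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *NeurIPS*.
- Han, Y., Chen, L. and Wu, W. B. (2025). Estimation of high-dimensional nonlinear vector autoregressive models. Preprint.
- Huang, J., Horowitz, J. and Wei, F. (2010). Variable selection in nonparametric additive models. arXiv:1010.4115.
- Ingster, Yu. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. *Math. Methods Statist.* 2.
- Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42.
- Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss. *COLT*.
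- Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.
- Müller, U. and Wefelmeyer, W. (2010). Estimation in nonparametric regression with non-regular errors. *Comm. Statist. Theory Methods* 39.
- Ordentlich, O. and Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inform. Theory* 68.
- Pensia, A., Jog, V. and Loh, P.-L. (2023). Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inform. Theory*.
- Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *JMLR* 13.
- Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. *JRSS B* 71.
- Reiß, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli* 25.
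- Stone, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.
- Tan, Z. and Zhang, C.-H. (2019). Penalized estimation in additive regression with high-dimensional data. arXiv:1704.07229.
- Yang, Y., Yu, A. W., Wang, Z. and Zhao, T. (2018). Detecting nonlinear causality in multivariate time series with sparse additive models. arXiv:1803.03919.
- Zhou, H. H. and Raskutti, G. (2018). Non-parametric sparse additive auto-regressive network models. arXiv:1801.07644.

## 7 Appendix: Proofs

### 7.1 Basic Definitions and Lemmas

Let $\nu$ have a log-concave density $F'$. We use the standard facts that $F$ is log-concave, that $F'/(1-F)$ is nondecreasing, and that convolution preserves log-concavity.

The affinity $1-H_\nu^2(\lambda)/2$ is even and log-concave in $\lambda$, so $H_\nu$ is nondecreasing on $[0,\infty)$. It is also continuous and subadditive. If $\mathbb E\epsilon^2\le K$, Chebyshev's inequality gives $H_\nu(4\sqrt K)\ge c$. Together with subadditivity and the $L_1$ bound for a shifted unimodal density, this yields
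$$c\min(\lambda,1)^2\le H_\nu^2(\lambda)\le2\lambda\sup F'.\tag{7.1}$$
Hence both values in (2.2) satisfy $m^{-2d^2/(2d+1)}\le\delta\le Cm^{-d/(2d+1)}$.

Define the mass of the steep left tail by
$$w^-_\nu(\lambda)=\max\{F(x):F(x-\lambda)\le F(x)/2\},$$
with value zero if there is no such $x$. Define $w_\nu^+$ by reflection, and let $w_\nu=\max(w_\nu^-,w_\nu^+)$. This function is nondecreasing and at most one. Part (a) below is a form of the principle that threshold tests nearly preserve Hellinger distance (Pensia, Jog and Loh, 2023; Compton and Valiant, 2025).

**Lemma 7.1.** Let $\nu$ and $\pi$ have log-concave densities.

(a) $w_\nu(\lambda)/12\le H_\nu^2(\lambda)\le8\sum_{l\ge1}4^{-l}w_\nu(2^l\lambda)$.

(b) If $\lambda\le\lambda'$ and $w_\nu(\lambda')\le1/4$, then $w_\nu(\lambda)\le4(\lambda/\lambda')w_\nu(\lambda')$.

(c) $w_{\nu*\pi}(\lambda)\le2w_\nu(3\lambda)w_\pi(3\lambda)$.

*Proof.* By reflection it suffices to treat left tails.

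(a) The first inequality follows from $H_\nu^2(\lambda)\ge(\sqrt{F(x)}-\sqrt{F(x-\lambda)})^2$.

For the second, $v(x)=1-F'(x-\lambda)/F'(x)$ is nonincreasing on the support. The region $\{v>0\}$ contributes at most
$$\int_{v>0}v^2\,d\nu\le4\sum_{l\ge1}4^{-l}\nu(v\ge2^{-l})$$
to $H_\nu^2(\lambda)$. If $x$ is the right endpoint of $\{v\ge2^{-l}\}$, then $F(x-\lambda)\le(1-2^{-l})F(x)$. Log-concavity gives $F(x-2^l\lambda)\le F(x)/e$. Hence $\nu(v\ge2^{-l})\le w_\nu(2^l\lambda)$. The region where the shifted density is larger is symmetric.

(b) We may assume $\lambda'\ge4\lambda$. Let $x$ attain $w=w_\nu^-(\lambda)\le1/4$. The density is at least $w/(2\lambda)$ somewhere in $[x-\lambda,x]$. Since $F'/(1-F)$ is nondecreasing, the density stays above $w/(4\lambda)$ from there to the median. So
$$F(x+\lambda')\ge\min\{1/2,\ w+\lambda'w/(4\lambda)\}\ge2w.$$
Therefore $F(x+\lambda')\le w_\nu(\lambda')<1/2$, and the claim follows.

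(c) Let $\epsilon\sim\nu$ and $V\sim\pi$ be independent, and let $\tilde F$ be the distribution function of their sum. Suppose $\tilde F(x-\lambda)\le\tilde F(x)/2$. Then $\tilde F(x-3\lambda)\le\tilde F(x)/8$. For the event $E=\{F(x-V-3\lambda)>F(x-V)/2\}$,
$$\mathbb P(\epsilon+V\le x,\ E)\le2\,\mathbb EF(x-V-3\lambda)\le\tilde F(x)/4.$$
On $\{\epsilon+V\le x\}\setminus E$ we have $F(\epsilon)\le F(x-V)\le w_\nu(3\lambda)$. Argue likewise with the roles exchanged. Then, with probability at least $\tilde F(x)/2$, both $F(\epsilon)\le w_\nu(3\lambda)$ and $F_\pi(V)\le w_\pi(3\lambda)$. The variables $F(\epsilon)$ and $F_\pi(V)$ are independent and uniform, which proves (c). ∎

**Lemma 7.2.** Let $G\ge0$ be nondecreasing, with $G(y)\le2^{1+y}$ for $y\le0$ and $1\le G(y)\le4(1+y)^2$ for $y\ge0$. Let $g=G*\Phi'$. There are $a_l,y_l$, bounded in terms of $k$ only, such that
$$\sum_{l=1}^ka_l\,g^{(u)}(y_l)=-\mathbf 1\{u=1\},\qquad u=1,\dots,k.$$

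*Proof.* Suppose the vectors $(g'(y),\dots,g^{(k)}(y))$, $y\in\mathbb R$, do not span $\mathbb R^k$. Then $g$ solves a nontrivial linear differential equation with constant coefficients, so it is an exponential polynomial. Its decay at $-\infty$ forces all exponents to have positive real part. Its polynomial growth at $+\infty$ then forces $g=0$, which is false. So for each $G$ there are nodes making $(g^{(u)}(y_l))_{u,l}$ invertible.

By Helly's theorem, every sequence in the class has a subsequence converging pointwise within the class. The derivatives of $g$ then converge pointwise by dominated convergence. The nodes for the limit thus work, with bounded coefficients, far along the subsequence. This gives a uniform bound. ∎

**Lemma 7.3.** Let $\mu$ be a probability measure on $[-2s,2s]$ and $g^\mu(u)=\int g(u+z)\,\mu(dz)$. For $g\in C^k(\mathbb R)$,
$$\sup_{|u|\le2s}|g(u)|\le C\Big(\max_{u=0,\dots,k-1}|g^\mu(u)|+\sup_{\mathbb R}|g^{(k)}|\Big).$$

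*Proof.* By Taylor's theorem it suffices to treat polynomials of degree below $k$. On these, $g\mapsto g^\mu$ is triangular in the monomial basis, with unit diagonal and bounded entries. Its inverse is therefore bounded. Lagrange interpolation completes the proof. ∎

The next lemma is known in a sharper form (Ordentlich and Polyanskiy, 2022).

**Lemma 7.4.** Let $M$ be a Markov kernel with $H^2(M_z,M_{z'})\le\eta$ for all $z,z'$. Then $H^2(\pi_0M,\pi_1M)\le4\eta H^2(\pi_0,\pi_1)$ for all input laws.

*Proof.* Let $\bar\pi=(\pi_0+\pi_1)/2$. Cauchy–Schwarz gives $(M_zg-M_{z'}g)^2\le2\eta(M_zg^2+M_{z'}g^2)$, so $\mathrm{Var}_{\bar\pi}(Mg)\le2\eta\,\bar\pi Mg^2$. Hence
$$(\pi_0Mg-\bar\pi Mg)^2\le2\eta\,\chi^2(\pi_0\|\bar\pi)\,\bar\pi Mg^2.$$
Taking $g=d(\pi_0M)/d(\bar\pi M)-1$ gives $\chi^2(\pi_0M\|\bar\pi M)\le2\eta\chi^2(\pi_0\|\bar\pi)$. For any two laws, the $\chi^2$ divergence of one from their average lies between $H^2/2$ and $H^2$. ∎

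We also use the *majority bound*, a case of the Azuma–Hoeffding inequality. If each of $L$ successive trials succeeds with conditional probability at least $3/4$, then more than half succeed except with probability $e^{-L/8}$.

### 7.2 Proof of Lemma 2.2

At usable times, $R_t=\epsilon[t+1]+rz_t$, where $z_t$ is $\mathcal F_t$-measurable and $|z_t|\le2s$. Let $\mu$ be the empirical law of these $z_t$, with mean $\bar z$. Put
$$M(u)=\int\mathbb E\psi(\epsilon+r(u+z))\,\mu(dz),\qquad V(u)=\int\mathbb E\psi^2(\epsilon+r(u+z))\,\mu(dz).$$

**Step 1: Concentration.** By (A3), at least $b/(2K)$ times are usable, except with probability $e^{-cb}$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. If $W_t$ is $\mathcal F_{t+1}$-measurable and $|\lambda W_t|\le1$, then $\mathbb E_te^{\pm\lambda W_t}\le\exp(\pm\lambda\mathbb E_tW_t+\lambda^2\mathbb E_tW_t^2)$. So, except with probability $2e^{-x}$,
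$$\Big|\sum(W_t-\mathbb E_tW_t)\Big|\le\lambda\sum\mathbb E_tW_t^2+x/\lambda.$$
Take $x=b/(32KQ)$, which exceeds a positive power of $m$. Apply the bound to $\psi(R_t+ur)$ with $\lambda=1/(4Q\zeta)$, and to its square with $\lambda=1/(4Q^2\zeta^2)$, setting $W_t=0$ at unusable times. With probability at least $1-1/m$, for all $\psi\in\Psi_r$ and $u=0,\dots,k-1$,
$$|\mathrm{Av}\,\psi(R_t+ur)-M(u)|\le\frac{V(u)}{4Q\zeta}+\frac\zeta4,\qquad|\mathrm{Av}\,\psi^2(R_t+ur)-V(u)|\le\frac{V(u)+Q\zeta^2}4.\tag{7.2}$$

**Step 2: Part (a).** If $\psi$ passes, (7.2) gives $V(u)\le3Q\zeta^2$ and $|M(u)-ur|\le2\zeta$ at these points. Let
$$g_1(u)=\mathbb E\psi(\epsilon+ru)-ru+r\bar z,\qquad g_2(u)=\mathbb E\psi^2(\epsilon+ru).$$
Then $g_1^\mu(u)=M(u)-ru$ and $g_2^\mu=V$. By (2.3), $|g_1^{(k)}|\le CQ\zeta\theta^k\le\zeta$ and $|g_2^{(k)}|\le CQ^2\zeta^2\theta^k\le\zeta^2$. Lemma 7.3 gives (2.4) with $c_\psi=-r\bar z$.

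**Step 3: Reduction for part (b).** It suffices to find $\psi$ of the form (2.3), with real parameters, $r/\theta\le\ell\le m$ and $|x_l|\le Cm$, such that uniformly over $|y|\le(4s+k)r$,
$$\sum_l|c_l|=o(Q\zeta),\qquad\mathbb E\psi(\epsilon+y)=y+o(\zeta),\qquad\mathbb E\psi^2(\epsilon+y)=o(Q\zeta^2).\tag{7.3}$$
Indeed, take $\psi(\cdot-r\bar z)$ and round its parameters to the grid, with $\ell$ rounded up. Since $\ell\ge\zeta\ge m^{-d}$, rounding changes the function by $o(\zeta)$ uniformly. The result lies in $\Psi_r$ and has $|M(u)-ur|\le\zeta/2$ and $V(u)\le Q\zeta^2$. It passes by (7.2).

**Step 4: Arbitrary noise.** Here $r\ge\theta^{-6d}m^{-d/(2d+1)}$, so $Q\zeta^2\ge\theta^{-3}/2$. Let $\ell=1/(\theta\zeta)$, which lies in $[r/\theta,m]$. Put
$$g(y)=\mathbb E\,\Phi((\epsilon+y)/\ell),\qquad\psi(x)=\frac{\Phi(x/\ell)-g(0)}{g'(0)}.$$
We have $g'(0)\ge c/\ell$. So $\psi$ is $C$-Lipschitz, $\mathbb E\psi(\epsilon)=0$, and $\mathbb E\psi^2(\epsilon+y)\le C$. Also $|\mathbb E\psi(\epsilon+y)-y|\le C/\ell=C\theta\zeta$ and $\sum|c_l|\le C\ell\le C\theta^2Q\zeta$. This is (7.3).

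**Step 5: Log-concave noise.** Put $\rho=r/\theta$. Since $r\ge\theta^{-6d}\delta_\nu(m)$,
$$H_\nu^2(\rho)\ge\theta^{-6}/(mr^{1/d})\ge1/m.$$
Choose $\ell\in\{2\rho,4\rho,\dots\}$ to maximize $w_\nu(\ell)/\ell^2$, and put $w=w_\nu(\ell)$. The terms with $l>\log_2m$ in Lemma 7.1(a) sum to $O(m^{-2})$. Hence $w\rho^2/\ell^2\ge cH_\nu^2(\rho)/\log m$, and
$$\ell^2/w\le C\theta^4mr^{2+1/d}\log m=o(Q\zeta^2).\tag{7.4}$$

By reflection, assume $w=F(x)$ with $F(x-\ell)\le w/2$. We have $\ell\le m$ and $w\ge c/(m\log m)$, so Chebyshev's inequality gives $|x|\le Cm$.

Let $G(y)=F(x+\ell y)/w$. Log-concavity gives $G(y)\le2^{1+y}$ for $y\le0$. If $l\ge0$ and $G(2^l)\ge2$, then $F(x+2^l\ell)\le w_\nu(2^l\ell)\le4^lw$ by the choice of $\ell$. Thus $G(y)\le4(1+y)^2$ for $y\ge0$. With $g,a_l,y_l$ from Lemma 7.2, define
$$\psi_0(z)=\frac\ell w\sum_{l=1}^ka_l\,\Phi\Big(y_l+\frac{x-z}\ell\Big),\qquad\psi=\psi_0-\mathbb E\psi_0(\epsilon).$$
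Then $\mathbb E\psi_0(\epsilon+y)=\ell\sum_la_lg(y_l-y/\ell)$. At zero, this function has first derivative one and vanishing derivatives of orders $2,\dots,k$.

Since $\Phi^2\le\Phi$, we have $\mathbb E\psi^2(\epsilon+y)\le C\ell^2/w$ for $|y|\le\ell$. Also $\sum|c_l|\le C\ell/w=o(Q\zeta)$, by (7.4) and $\ell\ge\zeta$. For $|y|\le(4s+k)r$, Taylor's theorem now gives $|\mathbb E\psi(\epsilon+y)-y|\le CQ\zeta\theta^k=o(\zeta)$. This proves (7.3). ∎

### 7.3 Proof of Lemma 2.3

Let $\beta$ be the coefficient vector of $c_\psi+\sum_{j\in A}(\Pi_Qf_j-\hat f_j)$, so $\|\beta\|_2\le C$. By (2.4) and $Q^{-d}\le\zeta$, at usable times
$$\psi(R_t)=\varphi_t^\top\beta+e_t+\xi_t,\qquad|e_t|\le C\zeta,\quad\mathbb E_t\xi_t=0,\quad\mathbb E_t\xi_t^2\le CQ\zeta^2.$$
For a unit vector $a$, put $a_t=G_ta$ and $v_t=\gamma\varphi_t^\top a_{t-1}$. Both are $\mathcal F_t$-measurable, and $a_t=a_{t-1}-v_t\varphi_t$. Telescoping gives
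$$a^\top(\hat\beta-\beta)=-a_b^\top\beta+\sum v_te_t+\sum v_t\xi_t.$$
Because $\gamma\|\varphi_t\|_2^2\le C\gamma Q\le1$, we have $\|a_t\|_2^2\le\|a_{t-1}\|_2^2-v_t^2/\gamma$. Hence $\sum v_t^2\le\gamma$. By (A3), $\mathbb E_{t-1}\varphi_t\varphi_t^\top\succeq I/K$, so $\mathbb E\|a_b\|_2^2\le e^{-\gamma b/K}$.

The three terms therefore have second moments at most $Ce^{-\gamma b/K}$, $C\gamma b\zeta^2$ and $C\gamma Q\zeta^2$. As $\gamma b=\log^2m$ and $\zeta\ge m^{-d}$, the total is at most $C\zeta^2\log^2m\le\sigma_r^2$.

Finally, $\langle g,\tilde f_j-f_j\rangle$ is the inner product of $\hat\beta-\beta$ with the coefficient vector of $g(x_j)-\int g$, whose norm is at most $\|g\|_2$. ∎

### 7.4 Proof of Theorem 4.1

**Refinement.** The zero functions form a pilot at level one. Suppose we have a pilot at level $r$, the event of Lemma 2.2 holds, and some $\psi$ passes. Since $r\ge Q^{-d}/\theta$, we have $q\le Q$ and $\mathcal S_q\subset\mathcal S_Q$.

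By Lemma 2.3, each raw coefficient is within $2\sigma_r$ of the truth with conditional probability at least $3/4$. By the majority bound, all medians are that close except with probability $1/m$. The uniform error before centering is then at most $C\sqrt q\,\sigma_r+r/8\le r/4$. After centering it is at most $r/2$.

There are $O(\log m)$ levels. So, with probability $1-o(1)$, all these events hold and every level above $r_0:=\theta^{-6d}\delta$ is completed. The bounds on $\delta$ after (7.1) show that $r_0\le1$, and that every dyadic $r\in[r_0,1]$ has $\zeta\ge\theta^{-6d-2}m^{-d}\ge Q^{-d}$ and so is a level. Therefore $\hat r<2r_0$, and the final uniform error is at most $\hat r/2\le m^\alpha\delta$.

**Testing.** Condition on the past at the end of the loop, on the above event. Since $\Delta\ge\hat r^{1+1/(2d)}\ge Q^{-d}$, we have $q'\le Q$. Write $\Pi_{q'}\tilde f_j^{(l)}=g+E_l$ with $g=\Pi_{q'}f_j$, and put $\sigma=\sigma_{\hat r}$. Then
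$$T_j-\|g\|_2^2=\langle g,E_1+E_2\rangle+\langle E_1,E_2\rangle.$$
The function $E_1$ belongs to the past of the second block. Lemma 2.3 thus gives
$$\mathbb E\langle g,E_l\rangle^2\le\frac{\Delta^2\|g\|_2^2}{\log^2m},\qquad\mathbb E\langle E_1,E_2\rangle^2\le\sigma^2\,\mathbb E\|E_1\|_2^2\le Cq'\sigma^4\le\frac{C\Delta^4}{\log^4m}.$$
The last step uses $q'\le2\Delta^{-1/d}$ and $\hat r^{4+2/d}=\Delta^{4+1/d}$. With probability $1-o(1)$, for all $j\in A$,
$$|T_j-\|g\|_2^2|\le(\Delta\|g\|_2+\Delta^2)/2.$$
If $j\notin\mathcal P$, then $g=0$ and $j$ is not declared. If $\|f_j\|_2\ge3\Delta$, then $\|g\|_2\ge2\Delta$ and $j$ is declared. Since $\kappa\le4/3$, we have $3\Delta\le8\theta^{-8d}\delta^\kappa\le m^\alpha\delta^\kappa$. ∎

### 7.5 Proof of Theorem 3.2

Apply Theorem 4.1 and the majority bound to every $A\supset\mathcal P$ with $|A|\le2s$. Except with probability $(np)^{2s}e^{-N/8}\le(np)^{-2}$, more than half of the batches succeed for each such $A$. On this event $\hat f^o$ has the stated accuracy, and
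$$\mathcal P_*:=\{j:\|f_j\|_2\ge m^\alpha\delta^\kappa\}\subset D(A)\subset\mathcal P.$$
So $\mathcal P$ is acceptable, which gives $\hat{\mathcal P}\subset\mathcal P$. If $S$ is acceptable, then $\mathcal P_*\subset D(S\cup\mathcal P)\subset S$. Hence $\mathcal P_*\subset\hat{\mathcal P}$.

For the refit it suffices to study least squares on $\mathcal P$. Use all usable times $t>\tau$ of the original series, and the basis $\varphi$ with $q\asymp n^{1/(2d+1)}$ in place of $Q$. The matrices $\varphi_t\varphi_t^\top-\mathbb E_{t-\tau}\varphi_t\varphi_t^\top$ have Frobenius norm at most $Cq$ and are uncorrelated at lags of at least $\tau$. Their average has mean squared norm $O(\tau q^2/n)=o(1)$. So the Gram matrix dominates $I/(2K)$ with probability tending to one.

The martingale average of $\varphi_t(\epsilon[t+1]-\mathbb E\epsilon)$ has mean squared norm $O(q/n)$. The approximation error is uniformly $O(q^{-d})$, and empirical projection does not increase its empirical norm. The squared error is therefore $O_P(q/n+q^{-2d})=O_P(n^{-2d/(2d+1)})$. ∎

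### 7.6 Proof of Theorem 3.3

In this proof, let the target lie outside $\{1,2,3\}$ and set
$$\delta=\delta_\nu(n),\quad h=H_\nu^2(\delta),\quad q=\lceil\delta^{-1/d}\rceil,\quad q'=\lceil q^\kappa\log^{1/d}n\rceil,\quad\delta'=c_1q'^{-d},$$
where $c_1$ is a small constant. Then $1\le nh\le q$ and $\delta'\asymp\delta^\kappa/\log n$. By (7.1), $h\le Cn^{-1/4}$ and $n/q\ge cn^{1/4}$. For large $n$, $2\delta'\le\delta$.

**Step 1: The priors.** Fix a smooth $\phi$, supported in $(-3,3)$, with $|\phi|\le1$, $\phi=1$ on $[0,1]$ and $\int\phi=0$. For $a\in\mathbb Z/q\mathbb Z$, let $\phi_a$ be the 1-periodization of $\phi(qx-a)$. Take independent variables $v_a$ uniform on $[-c_1\delta,c_1\delta]$ and $\omega_l$, $l\in\mathbb Z/q'\mathbb Z$, uniform on $[0,2\pi]$. Define
$$f_1(x)=c_1\cos(2\pi x)+\sum_av_a\phi_a(x),\qquad g_\omega(x)=\delta'\cos\Big(2\pi x+\sum_{l\in\mathbb Z}\omega_{l\bmod q'}\,\phi(4q'x-l)\Big).$$
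The sum inside the last cosine has period $1/4$. We will use three properties.

* $g_\omega(x+1/2)=-g_\omega(x)$ and $\|g_\omega\|_2=\delta'/\sqrt2$.
* $g_\omega(x)$ depends on at most six of the $\omega_l$. Each $\omega_l$ affects a subset of $[0,1]$ of measure at most $6/q'$.
* The law $\varpi$ of $g_\omega(x)$ does not depend on $x$, because one $\omega_l$ enters the phase with coefficient one.

For small $c_1$, these functions meet the requirements of $\mathcal M_\nu$ and the signal condition. For $J\in\{2,3\}$, let $\mathbb P_J$ be the law of the data, averaged over the priors, when $\mathcal P=\{1,J\}$ and $f_J=g_\omega$. It suffices to show $H^2(\mathbb P_2,\mathbb P_3)\to0$.

With probability $1-o(1)$, each cell $[a/q,(a+1)/q)$ contains at most $2n/q$ of the points $X_1[t]$. Fix such a realization of $X_1$. Let $a(t)$ be the cell of $X_1[t]$, and put $\xi_t=f_1(X_1[t])+\epsilon[t+1]$. We repeatedly use that revealing additional variables can only increase a Hellinger distance.

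**Step 2: The unknown $f_1$ smooths the noise.** Fix $t$ and put $a=a(t)$. Let $\pi$ be the conditional law of $v_a$ given all other $v_{a'}$ and all $\xi_{t'}$, $t'\ne t$. It has a log-concave density. The conditional law of $\xi_t$ is a translate of $\nu*\pi$. We claim that
$$\mathbb EH^2_{\nu*\pi}(2\delta')\le\eta:=C(\delta'/\delta)^2h\log^2n.\tag{7.5}$$

By Lemma 7.1(a,b) and subadditivity, $w_\nu(\lambda)\le C(\lambda/\delta+\lambda^2/\delta^2)h$ for all $\lambda>0$. The series in Lemma 7.1(a) may be cut after $C\log n$ terms, with remainder at most $(\delta'/\delta)^2h$. This gives
$$H_\nu^2(\lambda)\le C(\lambda/\delta)h\log n\qquad(\delta'\le\lambda\le3\delta).$$

Next, $\mathbb EH_\pi^2(\lambda)$ is the squared Hellinger distance between the joint law of $v_a$ and the conditioning variables, and the same law shifted by $\lambda$ in its first coordinate. The affinity factors into one term for the uniform prior and at most $Cn/q$ terms for shifts of $\nu$ by at most $\lambda$. For the same range of $\lambda$,
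$$\mathbb Ew_\pi(\lambda)\le12\,\mathbb EH_\pi^2(\lambda)\le C\lambda/\delta+C(n/q)H_\nu^2(\lambda)\le C(\lambda/\delta)\log n.$$
Lemma 7.1(c) now gives $\mathbb Ew_{\nu*\pi}(\lambda)\le C(\lambda/\delta)^2h\log n$ for $\delta'\le\lambda\le\delta$. For $\lambda>\delta$ the same bound follows from $w_\pi\le1$. One more use of the truncated series proves (7.5).

**Step 3: Reduction to one observation.** Let $P_x$ be the law of $Y=(\xi_t+g_\omega(x_t))_{t\le n}$ for $x\in[0,1]^n$. Let $P_x^t$ be the law obtained when $W=g_\omega(x_t)$ is replaced, in the $t$-th coordinate, by an independent $W'\sim\varpi$. This law does not depend on $x_t$.

Let $x,x'$ be independent and uniform. Apply the Efron–Stein inequality to the $L_2$-valued map $x\mapsto\sqrt{dP_x}$, and then the triangle inequality through $P_x^t$. Given $X_1$, this yields
$$H^2(\mathbb P_2,\mathbb P_3)=\mathbb EH^2(P_x,P_{x'})\le4\sum_t\mathbb EH^2(P_x,P_x^t).\tag{7.6}$$

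Fix $t$ and $x$, and put $a=a(t)$. Call $t'\ne t$ *near* if $\phi_a(X_1[t'])\ne0$, and *far* otherwise. Let $\mathcal N$ be the set of $a'\ne a$ within cyclic distance six of $a$. Among the coefficients of $f_1$, the variable $\xi_t$ and the near $\xi_{t'}$ involve only $v_a$ and $v_{\mathcal N}$. The far $\xi_{t'}$ do not involve $v_a$.

Let $B$ index the phases on which $W$ depends. Let $T$ be the set of $t'\ne t$ for which $g_\omega(x_{t'})$ depends on $\omega_B$. For uniform $x$, each $t'$ lies in $T$ with probability at most $C/q'$. Put
$$\mathcal G=\sigma(v_{\mathcal N},\ \omega_{B^c},\ Y_{\rm far}).$$
Draw $\tilde\omega$ from $\mathcal L(\omega\mid\mathcal G)$, conditionally independently of everything else, and put $\tilde W=g_{\tilde\omega}(x_t)$. We pass from $P_x$ to $P_x^t$ by replacing $W$ with $\tilde W$, and then $\tilde W$ with $W'$.

**Step 4: From $W$ to $\tilde W$.** Reveal $\mathcal G$ and $D=(v_a,Y_{\rm near})$. Then $\xi_t$ is a known constant plus independent noise. By Lemma 7.4, the squared distance is at most
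$$4h\;\mathbb EH^2\big(\mathcal L(\omega\mid\mathcal G,D),\ \mathcal L(\omega\mid\mathcal G)\big).$$
The expectation is the squared distance between the laws of $(\mathcal G,D,\omega)$ and $(\mathcal G,D,\tilde\omega)$. Exchange $\omega$ and $\tilde\omega$ in the second law, and reveal both. The expectation is then at most the mean squared distance between the laws of $D$ generated with phases $\omega$ and with phases $\tilde\omega$.

Under both laws $v_a$ has its prior distribution. Given $v_a$, they are products of translates of $\nu$. They differ only at near times in $T$, by shifts of at most $2\delta'$. So this replacement costs at most $4h^2|T\cap{\rm near}|$. Its average over $x$ is at most
$$Ch^2n/(qq')\le Ch/q'.\tag{7.7}$$

**Step 5: From $\tilde W$ to $W'$.** Reveal $\omega$, all $v_{a'}$ with $a'\ne a$, and all $\xi_{t'}$ with $t'\ne t$. Then $\xi_t$ follows a translate of $\nu*\pi$, and $\tilde W$ independently follows $\mathcal L(W\mid\mathcal G)$. The law $\pi$ is a function of $v_a$ and the near noises, so it is independent of $\mathcal G$. By Lemma 7.4 and (7.5), this replacement costs at most
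$$4\eta\;\mathbb EH^2(\mathcal L(W\mid\mathcal G),\varpi).\tag{7.8}$$

The expectation in (7.8) is at most the squared distance between the joint law of $(\omega_B,\mathcal G)$ and the product of its marginals. Let $\omega'$ be $\omega$ with the coordinates in $B$ resampled, and put $u_{t'}=g_\omega(x_{t'})-g_{\omega'}(x_{t'})$ for far $t'$. Let $\Gamma$ be the law of $\xi_{\rm far}$ given $v_{\mathcal N}$, and $\Gamma_u$ its translate by $u$. By convexity and translation invariance, the expectation is at most $\mathbb EH^2(\Gamma,\Gamma_u)$.

Now average over the far $x_{t'}$, with $x_t,\omega,\omega'$ fixed. The $u_{t'}$ are independent, bounded by $2\delta'$, and nonzero with probability at most $C/q'$. They are symmetric, because both functions change sign under $x\mapsto x+1/2$.

We use Enflo's inequality. For a Hilbert-valued function $\Lambda$ of uniform signs $\sigma$,
$$\mathbb E\|\Lambda(\sigma)-\Lambda(-\sigma)\|^2\le\sum_{t'}\mathbb E\|\Lambda(\sigma)-\Lambda(\sigma^{t'})\|^2,$$
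where $\sigma^{t'}$ has one sign flipped. This is immediate from the Walsh expansion. Take $\Lambda(\sigma)$ to be the square root of the density of $\Gamma$ translated by $(\sigma_{t'}|u_{t'}|/2)_{t'}$. With $e_{t'}$ the coordinate vectors,
$$\mathbb EH^2(\Gamma,\Gamma_u)\le\sum_{t'\ \rm far}\mathbb EH^2(\Gamma,\Gamma_{u_{t'}e_{t'}}).$$
If $a(t')\notin\mathcal N$, a shift of the single coordinate $t'$ costs at most $\eta$ on average, by (7.5) at time $t'$. There are at most $Cn/q$ other times, and a shift at one of them costs at most $h$. So the average of (7.8) over $x$ is at most
$$C\eta(n\eta+1)/q'.\tag{7.9}$$

**Step 6: Conclusion.** Combine (7.6), (7.7) and (7.9). Since $nh\le q$ and $n\eta\le Cq(q/q')^{2d}\log^2n$,
$$H^2(\mathbb P_2,\mathbb P_3)\le o(1)+C\,\frac{q+(n\eta)^2}{q'}\le o(1)+C\frac q{q'}+C\frac{q^{4d+2}\log^4n}{q'^{\,4d+1}}=o(1).$$
This proves the first assertion.

For the second, take $f_1=c_1\delta\sum_{0\le l<\lfloor q/6\rfloor}\sigma_l\phi_{6l}$ with signs $\sigma_l$, and no other parent. The bumps have disjoint supports. Flipping one sign changes $f_1$ by at least $c\delta^2/q$ in squared norm. It changes the law of one observation by at most $6h/q\le6/n$ in squared Hellinger distance, so the affinity of the full samples is at least $(1-3/n)^n\ge c$. Assouad's lemma gives a risk of at least $c\delta^2$. ∎

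### 7.7 Proof of Proposition 5.1

Put $R=Y-f_1(X_1)$ and $Z=4(\mathbf 1\{R>2\}-\mathbf 1\{R<-2\})$. Then $\mathbb E[Z\mid X]=f_J(X_J)$ and $\mathbb E[Z^2\mid X]=4|f_J(X_J)|$.

Let $\varphi$ be the cellwise Legendre basis of $\mathcal S_q$, with $q\asymp n^{2/(2d+1)}$. For $j\in\{2,3\}$, average $Z\varphi(X_j)$ over each half of the sample, and let $T_j$ be the inner product of the two averages. Then $\mathbb ET_J=\|\Pi_qf_J\|_2^2=(1-o(1))\|f_J\|_2^2$, and the other statistic has mean zero.

The covariance $\Sigma$ of each average is dominated by the block diagonal matrix $Cn^{-1}\int\varphi\varphi^\top V_j$. Here $V_j(x)=\mathbb E[Z^2\mid X_j=x]$ satisfies $\|V_j\|_2\le4\|f_J\|_2$. Cauchy–Schwarz on each cell gives
$$\|\Sigma\|_F\le C\sqrt q\,\|f_J\|_2/n=o(\|f_J\|_2^2).$$
Hence $\mathrm{Var}\,T_j\le2\|f_J\|_2^2\|\Sigma\|_F+\|\Sigma\|_F^2=o(\|f_J\|_2^4)$. The larger of $T_2$ and $T_3$ identifies $J$ with probability tending to one. ∎
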